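# The Sharp Geometry of Empowered Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empowerment measures how much information an agent's skills send to its future. Ji, Myers, Levine, and Eysenbach (2026) proved that, in tabular settings, skills carrying $I$ nats earn an expected best-skill return of at least $0.495\,I$ on a random Gaussian reward. In this work, we raise that constant to its optimal value $\sqrt{2/\pi}/\ln 2\approx1.151$, and we show that the worst-case return grows exponentially, as $\sqrt{2I}\,e^{I/2}$. Our bound is exactly optimal up to one bit and at $I=\ln K$ for every integer $K$. It is within a factor $1.2$ of optimal everywhere, and has an equally sharp form for each discount factor. The proof rests on a new inequality for Gaussian widths that is attained by the regular simplex.

## 1 Introduction

A courier waits in a lobby with doors to $K$ equally large rooms. Once the day's rewards are announced, the courier enters the best room. This agent has $\ln K$ nats of empowerment, and its payoff is a maximum of $K$ independent Gaussians. Another agent might obtain the same empowerment from thousands of noisy, overlapping skills. Could the second agent be worse off than the courier?

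This question is a quantitative form of the hypothesis that empowerment prepares agents for unknown tasks (Salge et al., 2014). Ji et al. (2026a, Theorem 4.3) gave the first answer. For the mutual information (MI) $I$ between skills and future states, and the expected best-skill return $J$, they proved
$$
J\ \ge\ \frac{I}{c\sqrt{2\pi}},\qquad c=\sup_{x>0}\frac{\ln(1+x)}{\sqrt x}\approx0.805. \tag{1}
$$
Their experiments show this bound loosening as skills are added. The reason is that its proof compares just one skill with the average skill, whereas adaptation benefits from choosing among many.

**Adaptation Grows Exponentially with Empowerment.** We show that the courier is the worst case. Every skill set with $I\ge\ln K$ satisfies
$$
J\ \ge\ \sqrt K\ \mathbb E\max(g_1,\dots,g_K),
$$
where the $g_i$ are independent standard Gaussians. This holds for any number of states and skills, any skill prior, and any baseline distribution (Theorem 4.1), and it cannot be improved (Theorem 4.2).

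**The Regular Simplex Links Information and Reward.** The return $J$ is a Gaussian width. We prove that any centered random vector with covariance at most the identity certifies a lower bound on Gaussian width, with a constant attained by the regular simplex (Theorem 4.3). The likelihood ratios of informative skills supply such a vector.

## 2 Related Work

Klyubin et al. (2005) introduced empowerment as a channel capacity. Eysenbach et al. (2022) related skill learning to adaptation that is regularized in the state occupancy, and Ollivier (2025) studied transfer under uninformed reward priors. We use the skill-selection objective of Ji et al. (2026a). Later work scales empowerment maximization to large environments (Ji et al., 2026b), but to our knowledge (1) remains the best bound for this objective. We reuse its Gaussian-width formulation and its idea of bounding MI by statewise $\chi^2$ divergences.

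**Lower Bounds on Gaussian Width.** Sudakov minoration and the majorizing measure theorem have information-theoretic proofs (Pathak and Zhivotovskiy, 2026; Zadik, 2026), and subgaussian vectors are dominated by Gaussians in convex order (van Handel, 2025). These results hold up to universal factors.

Exact bounds are known for sets in special position. Schmuckenschläger (1999) proved that the regular simplex has the least mean width among bodies whose minimal-volume enclosing ellipsoid is the unit ball, complementing Barthe (1998). Böröczky et al. (2020) and Paatur (2026) prove stability for this and related inequalities. These are the closest results to Theorem 4.3. They apply the Brascamp–Lieb inequality to isotropic unit vectors, but skill occupancies need not be isotropic.

We keep the Brascamp–Lieb step and the extra coordinate introduced by Ball (1991), and apply them once for each layer of a spectral decomposition. The resulting recursion has the form used in spin glass bounds (Guerra, 2003). We control it with a heat-flow gradient estimate in the spirit of Bakry and Ledoux (1996), and use a variant of the ellipsoid argument of John (1948).

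## 3 Preliminaries

### 3.1 Skills and Empowerment

Fix a Markov decision process (MDP) with a finite state space $\mathcal S$, a start state $s_0$, and a discount $\gamma\in(0,1)$. Each skill $z\in\mathcal Z$ has a discounted state occupancy measure (DSOM)
$$
p_z(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s\mid s_0,z).
$$
Draw $Z$ from any skill prior and $S_+\sim p_Z$, and let $q=\mathbb E\,p_Z$. The *effective empowerment* is $I=I(Z;S_+\mid S_0=s_0)$, in nats. The *potential empowerment* is its maximum over skill sets.

### 3.2 Adaptation and Gaussian Width

Fix a baseline distribution $b$ with full support, and draw independent rewards $r(s)\sim\mathcal N(0,1/b(s))$. The adaptation objective is
$$
J=\mathbb E_r\sup_{z\in\mathcal Z}\sum_s p_z(s)\,r(s).
$$
For a nonempty bounded $T\subset\mathbb R^d$, write $h_T(x)=\sup_{t\in T}\langle t,x\rangle$. The *Gaussian width* is $w(T)=\mathbb E\,h_T(g)$, with $g$ standard Gaussian. Then $J=w(\{u_z\}_{z\in\mathcal Z})$ for the *skill offsets* $u_z=(p_z-q)/\sqrt b$.

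Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. For real $K>0$, define
$$
m(K)=\int x\,d\big(\Phi(x)^K\big),\qquad \frac1{\Lambda(K)}=K^{3/2}\int\phi^2\,\Phi^{K-2}\,dx .
$$
For integer $K$, $m(K)$ is the expected maximum of $K$ independent standard Gaussians. Integration by parts gives
$$
\sqrt K\,m(K)=\frac{K-1}{\Lambda(K)}\qquad(K\ge1). \tag{2}
$$

## 4 The Geometry of Empowered Adaptation

This section states three results.

- **Section 4.1:** Empowerment gives an exponential lower bound on adaptation.
- **Section 4.2:** MDPs made of equal rooms match the bound.
- **Section 4.3:** The bound comes from an extremal property of the regular simplex.

### 4.1 How Much Adaptation Does Empowerment Guarantee?

**Geometric intuition.** A room of baseline mass $1/K$ has average reward with standard deviation $\sqrt K$. The courier therefore earns $\sqrt K\,m(K)$, and its offsets form a regular simplex. Below one bit, the natural competitor has two doors that sometimes fail to open, which scales $I$ and $J$ equally. These examples suggest the function
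$$
F(x)=\begin{cases}\kappa x,&0\le x<\ln3,\\ e^{x/2}\,m(e^x),&x\ge\ln3,\end{cases}
\qquad\qquad \kappa=\frac{\sqrt{2/\pi}}{\ln2}.
$$

**Theorem 4.1** (Sharp adaptation bound). *For every finite state space, baseline, family of distributions $(p_z)$, and skill prior,*
$$
J\ge\kappa I\qquad\text{and}\qquad J\ge F(I).
$$
*If the $p_z$ are DSOMs with discount $\gamma$, then also $J\ge\gamma F(I/\gamma)$.*

The proof is in Appendix D. For an empowerment-maximizing skill set, $I$ is the potential empowerment of $s_0$. Since $m(K)\sim\sqrt{2\ln K}$, we have $F(I)\sim\sqrt{2I}\,e^{I/2}$.

| $I$ | $\ln2$ | $\ln3$ | $\ln10$ | $\ln100$ |
|---|---|---|---|---|
| Earlier bound (1) | 0.34 | 0.54 | 1.14 | 2.28 |
| $F(I)$ | 0.80 | 1.47 | 4.87 | 25.08 |

### 4.2 Equal Rooms Are the Worst Case

Let $J^\star_\gamma(x)$ be the infimum of $J$ over finite MDPs with discount $\gamma$, baselines, and skill sets with $I=\gamma x$.

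**Theorem 4.2** (Optimality). *For every $\gamma\in(0,1)$,*
$$
J^\star_\gamma(x)=\gamma F(x)\qquad\text{for all }x\in[0,\ln2]\cup\{\ln3,\ln4,\ln5,\dots\}.
$$
*For every $x>0$, the ratio $J^\star_\gamma(x)/(\gamma F(x))$ lies in $[1,1.2]$, and it is $1+O(e^{-x})$ as $x\to\infty$. The same holds if the infimum is restricted to uniform baselines and empowerment-maximizing skills.*

We give the construction in Appendix E.

### 4.3 A Simplex Inequality for Gaussian Width

Think of a random vector $U$ as a test reward, tailored to the skills. The next result converts good performance on $U$ into good performance on a Gaussian reward. The conversion cost depends on the total variance of $U$ and not on the dimension.

**Theorem 4.3** (Covariance comparison). *Let $U$ be a random vector in $\mathbb R^d$ with $\mathbb EU=0$ and $\mathbb E\,UU^\top\preceq\mathrm{Id}$. For every nonempty bounded $T\subset\mathbb R^d$,*
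$$
\mathbb E\,h_T(U)\ \le\ \Lambda\big(1+\mathbb E|U|^2\big)\,w(T).
$$

The proof is in Appendix C. By (2), equality holds when $U$ is uniform on the regular simplex $T=\{\sqrt K(e_i-\mathbf 1/K)\}_{i\le K}$.

The theorem extends Schmuckenschläger's inequality to bodies in any position. Suppose a convex body $T\subset\mathbb R^d$ has a minimal-volume enclosing ellipsoid with semi-axes $a_1,\dots,a_d$. Taking $U$ from John's decomposition of the identity gives
$$
w(T)\ \ge\ \frac{a_1+\dots+a_d}{d}\,w(\Delta_d),
$$
where $\Delta_d$ is a regular simplex inscribed in the unit ball.

## 5 Discussion, Limitations, & Future Work

In tabular settings, $\ln K$ nats of empowerment are worth at least a free choice among $K$ equal rooms. Noise and overlap between skills cannot lower this guarantee.

**Limitations & Future Work.** Between $\ln K$ and $\ln(K+1)$, for $K\ge2$, we determine the worst case only up to the factor in Theorem 4.2. The exponential rate refers to the reward scaling of Ji et al. (2026a); for unit-variance rewards, all bounds are divided by $\sqrt{|\mathcal S|}$. Their negative results also remain in force: MI does not rank skill sets by adaptation, and gives no general guarantee for Lipschitz rewards or degenerate reward priors.

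## References

- D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.
- K. Ball. Volumes of sections of cubes and related problems. *Lecture Notes in Math.* 1376, 1989.
- K. Ball. Volume ratios and a reverse isoperimetric inequality. *J. London Math. Soc.* 44, 1991.
- F. Barthe. An extremal property of the mean width of the simplex. *Math. Ann.* 310, 1998.
- K. Böröczky, F. Fodor, and D. Hug. Strengthened inequalities for the mean width and the $\ell$-norm. arXiv:2001.10706, 2020.
- H. Brascamp and E. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.* 20, 1976.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed., 2006.
- B. Eysenbach, R. Salakhutdinov, and S. Levine. The information geometry of unsupervised reinforcement learning. *ICLR*, 2022.
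- F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* 233, 2003.
- G. Hardy, J. Littlewood, and G. Pólya. *Inequalities*, 2nd ed., 1952.
- C. Ji, V. Myers, S. Levine, and B. Eysenbach. The geometry of empowerment. arXiv:2610.07796, 2026a.
- C. Ji, V. Myers, J. Lin, A. Wingate, S. Levine, and B. Eysenbach. Scaling empowered agents. arXiv:2610.13002, 2026b.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- A. Klyubin, D. Polani, and C. Nehaniv. Empowerment: a universal agent-centric measure of control. *IEEE CEC*, 2005.
- Y. Ollivier. Which features are best for successor features? Preprint, 2025.
- C. Paatur. Linear stability and divisibility gaps for Gaussian maxima. arXiv:2610.14086, 2026.
- R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.
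- C. Salge, C. Glackin, and D. Polani. Empowerment: an introduction. In *Guided Self-Organization: Inception*, 2014.
- M. Schmuckenschläger. An extremal property of the regular simplex. *MSRI Publications* 34, 1999.
- F. Topsøe. Bounds for entropy and divergence for distributions over a two-element set. *J. Inequal. Pure Appl. Math.* 2, 2001.
- R. van Handel. On the subgaussian comparison theorem. Preprint, 2025.
- I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

## A Preliminaries for Proofs

Besides convexity of MI in the channel (Cover and Thomas, 2006, Theorem 2.7.4), we use three standard results. Auxiliary symbols are local to each appendix.

**Theorem A.1** (Geometric Brascamp–Lieb inequality; Brascamp and Lieb, 1976; Ball, 1989). *Let finitely many nonzero vectors $v_i$ and weights $\pi_i>0$ satisfy $\sum_i\pi_iv_iv_i^\top\preceq\mathrm{Id}$. Put $k_i=|v_i|^2$. For bounded measurable $f_i\ge0$,*
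$$
\mathbb E\prod_if_i(\langle v_i,g\rangle)^{\pi_i}\le\prod_i\Big(\mathbb E\,f_i(\langle v_i,g\rangle)^{1/k_i}\Big)^{\pi_ik_i}.
$$

The usual statement assumes that the sum equals $\mathrm{Id}$. This version follows by adding vectors with $f_i\equiv1$.

**Theorem A.2** (Reverse Minkowski inequality; Hardy et al., 1952). *The map $X\mapsto(\mathbb E X^{-1/2})^{-2}$ is nondecreasing and concave on positive random variables with $\mathbb EX^{-1/2}<\infty$.*

**Theorem A.3** (Binary entropy; Topsøe, 2001). *The binary entropy in bits satisfies $H_2(p)\le(4p(1-p))^{1/\ln4}\le2\sqrt{p(1-p)}$.*

## B The Simplex Constant

We show that $\Lambda^2$ is concave. For $x\in\mathbb R$, put
$$
\rho=\phi/\Phi,\qquad y=-\ln\Phi,\qquad\mu=x+\rho,\qquad v=1-\rho\mu.
$$
Here $\mu$ and $v$ are the mean and variance of $x-g_1$ given $g_1\le x$. Hence $\mu>0$ and $0<v<1$. With dots denoting derivatives in $x$,
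$$
\dot y=-\rho,\qquad\dot\rho=-\rho\mu,\qquad\dot\mu=v,\qquad\dot v=\rho(\mu^2-v).
$$
Define $R$ on $(0,\infty)$ by $R(y)=\rho$. Then $R(0+)=0$, $R'=\mu$ and $R''=-v/\rho$, so
$$
RR'=1-v,\qquad RR''=-v,\qquad R(y)\le\sqrt{2y}. \tag{3}
$$
Substituting $p=\Phi^K$ in the definition of $\Lambda$ gives
$$
\frac1{\Lambda(K)}=\sqrt K\int_0^1R\Big(\frac{-\ln p}{K}\Big)\,dp. \tag{4}
$$

**Lemma B.1.** *The function $y\mapsto(y/R(y))^2$ is concave.*

*Proof.* **Step 1.** Put $\vartheta=1-v/\mu^2<1$ and $B=\vartheta+2\vartheta^2-2v$. We claim that $\vartheta>0$ and $B>0$ everywhere.

As $x\to-\infty$, with $\varepsilon=x^{-2}$, the Mills ratio expansion gives
$$
|x|\mu=1-2\varepsilon+10\varepsilon^2-74\varepsilon^3+O(\varepsilon^4).
$$
It follows that
$$
v=\varepsilon-6\varepsilon^2+50\varepsilon^3+O(\varepsilon^4),\quad
\vartheta=2\varepsilon-18\varepsilon^2+O(\varepsilon^3),\quad
B=2\varepsilon^2+O(\varepsilon^3).
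$$
So the claim holds near $-\infty$. Since $\vartheta=0$ forces $B<0$, at a first point of failure we would have $B=0$, $\vartheta>0$ and $\dot B\le0$. The derivative formulas give
$$
\mu\dot v=\frac{v(1-v)\vartheta}{1-\vartheta},\qquad\mu\dot\vartheta=v(2-\vartheta)-\vartheta.
$$
Substituting $v=\vartheta/2+\vartheta^2$ at that point,
$$
\begin{aligned}
\frac{(1-\vartheta)\mu\dot B}{\vartheta^2}
&=(1+4\vartheta)(\tfrac32-\vartheta)(1-\vartheta)-(1+2\vartheta)(1-\tfrac\vartheta2-\vartheta^2)\\
&=\tfrac12+\vartheta(1-2\vartheta)(2-3\vartheta).
\end{aligned}
$$
This is positive because $(1-2\vartheta)(2-3\vartheta)\ge-1/24$. The contradiction proves the claim.

**Step 2.** Put $P=\rho/y$, so that $\dot P=P(P-\mu)$. Differentiation gives
$$
\frac{d}{dy}P^{-2}=\frac{2(P-\mu)}{P^2\rho},\qquad
\frac{d^2}{dy^2}P^{-2}=-\frac{2\Gamma}{P^2\rho^2},
$$
where
$$
\Gamma=(P-\mu)(3\mu-P)-v=\mu^2-v-(2\mu-P)^2.
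$$
It suffices to prove $\Gamma>0$. As $x\to+\infty$, we have $P=x+1/x+O(x^{-3})$, $\mu=x+O(x^{-3})$ and $v\to1$, so $\Gamma\to1$. If $\Gamma$ vanishes somewhere, then $\dot\Gamma\ge0$ at its largest zero.

At that zero, write $2\mu-P=\theta\mu$. Then $\theta^2=\vartheta\in(0,1)$ and $v=\mu^2(1-\theta^2)$. The derivative of $2\mu-P$ is $2v-P(P-\mu)=3\mu^2\theta(1-\theta)$. Hence
$$
\frac{\dot\Gamma}{\mu}=2v-(1-v)\theta^2-\frac{6\theta^2v}{1+\theta}=\frac{vN}{1+\theta}-\theta^2,
\qquad N=2+2\theta-5\theta^2+\theta^3.
$$
This is negative if $N\le0$. If $N>0$, Step 1 gives $v<\theta^2(1+2\theta^2)/2$, and so
$$
\frac{\dot\Gamma}{\mu}<-\frac{\theta^4\,(1-5\theta+10\theta^2-2\theta^3)}{2(1+\theta)}<0.
$$
The last step uses $1-5\theta+10\theta^2-2\theta^3\ge1-5\theta+8\theta^2>0$. Both cases contradict $\dot\Gamma\ge0$. ∎

**Proposition B.2** (Properties of $\Lambda$).

1. *$\Lambda^2$ and $\Lambda$ are concave, $\Lambda'>0$, and $1/\Lambda$ is convex.*
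2. *$\Lambda(2)^2=\pi/2$ and $\Lambda(3)^2=16\pi/27$.*
3. *$\Lambda(K)^2\le\frac\pi6(K+1)$ for $K\ge2$.*
4. *$\Lambda'(K)/\Lambda(K)\le\frac1{2(K+3)}$ for $K\ge3$.*

*Proof.* (1) Let $E$ be a standard exponential variable and $Q(y)=(y/R(y))^2$. By (4),
$$
\Lambda(K)^2=\big(\mathbb E X_K^{-1/2}\big)^{-2},\qquad X_K=E^{-2}\,K\,Q(E/K).
$$
The perspective $K\mapsto KQ(E/K)$ of a concave function is concave. Theorem A.2 then shows that $\Lambda^2$ is concave. Thus $\Lambda$ is concave and $1/\Lambda$ is convex. The function $\Lambda$ is smooth by its definition. It is unbounded by (2), since $m(K)\le\sqrt{2\ln K}$ for integer $K$. A concave function on $(0,\infty)$ that is unbounded above has positive derivative.

(2) Use $\int\phi^2=1/(2\sqrt\pi)$ and, by symmetry, $\int\phi^2\Phi=1/(4\sqrt\pi)$.

(3) Write $L=\Lambda^2$. By (3) and (4), $1/\Lambda\le\mathbb E\sqrt{2E}=\sqrt{\pi/2}$, so $L\ge2/\pi$ on $(0,\infty)$. Concavity gives $L'(2)\le\frac12(\frac\pi2-\frac2\pi)<\frac\pi6$. Now bound $L$ by its tangent at $2$.

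(4) For $K\ge3$, concavity gives $L'(K)\le L(3)-L(2)=\frac5{32}L(3)$. Therefore
$$
L(K)\ge L(3)+(K-3)L'(K)\ge(K+\tfrac{17}5)\,L'(K).\qquad∎
$$

## C The Covariance Comparison

We prove Theorem 4.3 in three stages: a one-dimensional estimate, a bound for linear images, and a choice of ellipsoid.

### C.1 A one-dimensional estimate

Call a distribution function *regular* if it has a finite first moment and a positive continuous density vanishing at $\pm\infty$. Gaussian convolution preserves regularity, and so does taking a power $\ge1$. For a distribution function $G$, $k\ge1$ and $\Delta\ge0$, define
$$
(\mathsf T_{k,\Delta}G)(t)=\Big(\mathbb E\,G\big(t-\sqrt{k\Delta}\,g_1\big)^{1/k}\Big)^k.
$$
Call a regular $G$ *$(K,\tau)$-steep* if
$$
G'/G\ \ge\ \sqrt{K/\tau}\;R(-\ln G/K)\quad\text{on }\mathbb R.
$$
Equality holds for $G(t)=\Phi(t/\sqrt{K\tau})^K$.

**Lemma C.1** (Steepness persists). *Let $1\le k\le K$ and $0<\tau_0\le\tau_1$. Suppose $G^{1/k}$ is regular and $G$ is $(K,\tau_0)$-steep. Then $\widetilde G=\mathsf T_{k,\tau_1-\tau_0}G$ is $(K,\tau_1)$-steep, and*
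$$
\int t\,d\widetilde G\ \ge\ \int t\,dG+\frac{(k-1)(\sqrt{\tau_1}-\sqrt{\tau_0})}{\Lambda(K)}.
$$

*Proof.* Let $G_\tau=\mathsf T_{k,\tau-\tau_0}G$ and $H=G_\tau^{1/k}$. With primes on $H$ denoting derivatives in $t$, we have $\partial_\tau H=\frac k2H''$ for $\tau>\tau_0$. Put $\beta=K/k\ge1$ and
$$
\psi(p)=\beta\,p\,R(-\ln p/\beta),\qquad 0<p<1.
$$
By (3), $\psi$ is positive, tends to zero at both endpoints, and satisfies
$$
\psi\psi''=-\beta RR'+RR''=-\beta(1-v)-v\ge-\beta.
$$

The function $G_\tau$ is $(K,\tau)$-steep exactly when $W=\sqrt{K\tau}\,H'-\psi(H)$ is nonnegative. We compute
$$
\Big(\partial_\tau-\frac k2\partial_t^2\Big)W
=\frac{\sqrt K}{2\sqrt\tau}H'+\frac k2\psi''(H)H'^2
\ \ge\ -\frac{\sqrt K\,H'}{2\sqrt\tau\,\psi(H)}\,W.
$$
On $[\tau_0,\tau_1]\times\mathbb R$, $W$ is continuous and tends to zero as $|t|\to\infty$, uniformly in $\tau$. It is nonnegative at $\tau_0$. If $W$ took a negative value, it would attain a negative minimum with $\tau>\tau_0$. There the left side would be at most zero and the right side positive. Thus $W\ge0$.

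For the mean, the heat equation for $H$ gives
$$
\partial_\tau G_\tau=\frac k2G_\tau''-\frac{k-1}2\,\frac{G_\tau'^2}{G_\tau}.
$$
Integrate over $[\tau_0,\tau_1]\times[-L,L]$ and let $L\to\infty$. The boundary terms vanish because $G_\tau'\to0$ uniformly. This yields
$$
\int t\,d\widetilde G-\int t\,dG=\int(G-\widetilde G)\,dt=\frac{k-1}2\int_{\tau_0}^{\tau_1}\!\!\int\frac{G_\tau'}{G_\tau}\,dG_\tau\,d\tau.
$$
By steepness and (4), the inner integral is at least $1/(\Lambda(K)\sqrt\tau)$. Integrating in $\tau$ finishes the proof. ∎

### C.2 Linear images

**Lemma C.2.** *Let finitely many $x_i\in\mathbb R^d$ and probability weights $\pi_i>0$ satisfy $\sum_i\pi_ix_i=0$ and $\sum_i\pi_ix_ix_i^\top\preceq\mathrm{Id}$. For every positive definite $A$,*
$$
\mathbb E\max_i\langle Ax_i,g\rangle\ \ge\ \sum_i\pi_i\,\frac{\langle x_i,Ax_i\rangle}{\Lambda(1+|x_i|^2)}.
$$

*Proof.* Rotate so that $A=\mathrm{diag}(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d$, and put $a_{d+1}=0$. For $1\le j\le d$, define
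$$
\Delta_j=a_j^2-a_{j+1}^2,\qquad v_{ij}=(1,x_{i1},\dots,x_{ij}),\qquad k_{ij}=|v_{ij}|^2.
$$
The hypotheses give $\sum_i\pi_iv_{ij}v_{ij}^\top\preceq\mathrm{Id}$ for each $j$. With independent standard Gaussian vectors $g^{(l)}\in\mathbb R^{l+1}$, set
$$
Y_i^j=\sum_{l\ge j}\sqrt{\Delta_l}\,\langle v_{il},g^{(l)}\rangle.
$$
Then $\mathbb E\,Y_i^1Y_{i'}^1=a_1^2+\langle Ax_i,Ax_{i'}\rangle$. The constant $a_1^2$ corresponds to adding one centered Gaussian to every coordinate. Hence $\mathbb E\max_iY_i^1=\mathbb E\max_i\langle Ax_i,g\rangle$.

Define $G_i^{d+1}=\mathbf 1_{[0,\infty)}$ and $G_i^j=\mathsf T_{k_{ij},\Delta_j}G_i^{j+1}$. We claim that, for all thresholds $(t_i)$,
$$
\mathbb P\big(Y_i^j\le t_i\text{ for all }i\big)\le\prod_iG_i^j(t_i)^{\pi_i}.
$$
This is trivial for $j=d+1$. To pass from $j+1$ to $j$, condition on $g^{(j)}$, use the claim at the shifted thresholds, and apply Theorem A.1.

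Take $j=1$ and equal thresholds. The AM–GM inequality gives $\mathbb P(\max_iY_i^1\le t)\le\sum_i\pi_iG_i^1(t)$, so
$$
\mathbb E\max_iY_i^1\ge\sum_i\pi_i\int t\,dG_i^1.
$$

Now fix $i$ and put $K=k_{id}=1+|x_i|^2$. The function $G_i^d(t)=\Phi(t/(a_d\sqrt K))^K$ is $(K,a_d^2)$-steep. By (2), its mean is $(K-1)a_d/\Lambda(K)$. Apply Lemma C.1 for $j=d-1,\dots,1$, with $k=k_{ij}$, $\tau_0=a_{j+1}^2$ and $\tau_1=a_j^2$. Its regularity hypothesis holds because $(G_i^{j+1})^{1/k_{i,j+1}}$ is regular and $k_{ij}\le k_{i,j+1}$. We obtain
$$
\int t\,dG_i^1\ge\sum_{j=1}^d\frac{(k_{ij}-1)(a_j-a_{j+1})}{\Lambda(K)}=\frac{\sum_la_lx_{il}^2}{\Lambda(K)}.\qquad∎
$$

### C.3 Proof of Theorem 4.3

Replacing $T$ by a finite $\delta$-net changes $h_T(x)$ by at most $\delta|x|$, so we may assume that $T$ is finite. A singleton is trivial, so assume $w=w(T)>0$. Put $n=\mathbb E|U|^2$ and $\varepsilon=2w\Lambda'(1+n)>0$.

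Minimize
$$
\max_{t\in T}\,\langle t-o,A^{-1}(t-o)\rangle+\operatorname{tr}A
\qquad\text{over }o\in\mathbb R^d,\ A\succeq\varepsilon\,\mathrm{Id}.
$$
The sublevel sets are compact, so a minimizer $(o,A)$ exists. Let $M$ be the value of the maximum there, and put $x_t=A^{-1}(t-o)$.

The objective is a maximum of finitely many smooth convex functions. First-order optimality therefore gives probability weights $\pi_t$, supported where $\langle x_t,Ax_t\rangle=M$, such that
$$
\sum_t\pi_tx_t=0,\qquad
\operatorname{tr}\big[(\mathrm{Id}-C)(A'-A)\big]\ge0\quad\text{for all }A'\succeq\varepsilon\,\mathrm{Id},
$$
where $C=\sum_t\pi_tx_tx_t^\top$. Choosing $A'=A+xx^\top$ shows that $C\preceq\mathrm{Id}$. Choosing $A'=\varepsilon\,\mathrm{Id}$ and writing $n_*=\operatorname{tr}C$ gives
$$
\operatorname{tr}(A-\varepsilon\,\mathrm{Id})\le M-\varepsilon n_*.
$$
Lemma C.2, translation invariance of $w$, and convexity of $1/\Lambda$ give $M\le w\,\Lambda(1+n_*)$.

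For every $t\in T$, we have $2\langle t-o,U\rangle\le M+\langle U,AU\rangle$. The covariance bound on $U$ gives $\mathbb E\langle U,AU\rangle\le\varepsilon n+\operatorname{tr}(A-\varepsilon\,\mathrm{Id})$. Since $U$ is centered,
$$
\begin{aligned}
\mathbb E\,h_T(U)&\le M+\tfrac\varepsilon2(n-n_*)\\
&\le w\big[\Lambda(1+n_*)+\Lambda'(1+n)(n-n_*)\big]\le w\,\Lambda(1+n).
\end{aligned}
$$
The last inequality is concavity of $\Lambda$. ∎

## D From Empowerment to Adaptation

Sums below run over states with $q(s)>0$; the other coordinates of $u_Z$ vanish almost surely. Put $L_s=p_Z(s)/q(s)$ and $\chi_s=\operatorname{Var}L_s$. Then $L_s\ge0$ and $\mathbb EL_s=1$, so Jensen's inequality gives
$$
I=\sum_sq(s)\,\mathbb E[L_s\ln L_s]\le\sum_sq(s)\ln(1+\chi_s). \tag{5}
$$
Call $U=U(Z)$ *admissible* if it is centered with covariance at most $\mathrm{Id}$. For admissible $U$, Theorem 4.3 gives
$$
\mathbb E\langle u_Z,U\rangle\le\Lambda(1+\mathbb E|U|^2)\,J. \tag{6}
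$$

### D.1 The exponential bound

We build $U$ from the likelihood ratios, damping states where $\chi_s$ is unusually large. The next lemma specifies the damping.

**Lemma D.1.** *Let $K\ge3$, $n=K-1$, and $0<\eta\le\frac{n}{2(K+3)}$. Put $y_1=(2\eta)^{-3}$ and $\alpha(y)=\min\{1,(y_1/y)^{1/4}\}$, with $\alpha(0)=1$. For all $y\ge0$,*
$$
\Omega(y):=\tfrac32\big(\alpha(y)y\big)^{2/3}-\eta\,\alpha(y)^2y\ \ge\ \tfrac32-\eta+(1-\eta)\frac Kn\ln\frac{1+ny}K.
$$

*Proof.* Since $\eta<1/2$, we have $y_1>1$. The function $\Omega$ equals $\frac32y^{2/3}-\eta y$ for $y\le y_1$ and $\sqrt{y/(2\eta)}$ for $y\ge y_1$. It is $C^1$ on $(0,\infty)$. Let $D$ be the left side minus the right side. Then $D(1)=0$, and
$$
D'(y)=\frac{Q(y)-Q(1)}{1+ny},\qquad Q(y)=(1+ny)\,\Omega'(y).
$$
For $y\ge y_1$, $Q$ is a positive multiple of $y^{-1/2}+ny^{1/2}$, so it increases. For $y=x^3\le y_1$,
$$
\frac{dQ}{dx}=x^{-2}\big[nx^3(2-3\eta x)-1\big].
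$$
The bracket increases on $(0,1/(2\eta))$ and is positive at $x=1$. Thus $Q$ decreases and then increases, with its minimum at a point below $1$.

Consequently, $D$ increases on $[1,\infty)$, and on $[0,1]$ it first increases and then decreases. It remains to check that
$$
D(0)=(1-\eta)\Big(\frac{K\ln K}{K-1}-1\Big)-\frac12\ \ge\ 0.
$$
For $K\ge1$ we have $\ln K\ge\frac{3(K^2-1)}{K^2+4K+1}$, because the difference vanishes at $1$ and has derivative $\frac{(K-1)^4}{K(K^2+4K+1)^2}$. Hence
$$
\frac{K\ln K}{K-1}-1\ge\frac{2K^2-K-1}{K^2+4K+1}\ge\frac{K+3}{K+7}.
$$
The last inequality is equivalent to $K^3+6K^2-21K-10\ge0$, which holds for $K\ge3$. Since $1-\eta\ge\frac{K+7}{2(K+3)}$, we get $D(0)\ge0$. ∎

**Proposition D.2.** *If $K=e^I\ge3$, then $J\ge\sqrt K\,m(K)$.*

*Proof.* Put $n=K-1$ and $\eta=n\Lambda'(K)/\Lambda(K)$. By Proposition B.2, Lemma D.1 applies. Set $y_s=\chi_s/n$, $\alpha_s=\alpha(y_s)$, and
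$$
U(s)=\alpha_s\sqrt{q(s)}\,(L_s-1),
$$
with $U(s)=0$ when $q(s)=0$. This vector is centered. For any $x\in\mathbb R^{\mathcal S}$, Jensen's inequality under $p_Z$ gives
$$
\operatorname{Var}\langle x,U\rangle
\le\mathbb E\Big(\sum_sp_Z(s)\frac{\alpha_sx_s}{\sqrt{q(s)}}\Big)^2
\le\mathbb E\sum_sp_Z(s)\frac{x_s^2}{q(s)}\le|x|^2.
$$
So $U$ is admissible. With $\nu_s=\sqrt{q(s)/b(s)}$, we have $\mathbb E\langle u_Z,U\rangle=nA$ and $\mathbb E|U|^2=nB$, where
$$
A=\sum_sq(s)\,\nu_s\alpha_sy_s,\qquad B=\sum_sq(s)\,\alpha_s^2y_s.
$$
AM–GM gives $\nu_s\alpha_sy_s+\frac12\nu_s^{-2}\ge\frac32(\alpha_sy_s)^{2/3}$. Also $\sum_sq(s)\nu_s^{-2}=\sum_sb(s)\le1$. By Lemma D.1 and (5),
$$
A-\eta B\ \ge\ \sum_sq(s)\,\Omega(y_s)-\tfrac12\ \ge\ 1-\eta.
$$
Concavity of $\Lambda$ now gives
$$
0<\Lambda(1+nB)\le\Lambda(K)\big(1+\eta(B-1)\big)\le\Lambda(K)\,A.
$$
By (6) and (2), $J\ge n/\Lambda(K)=\sqrt K\,m(K)$. ∎

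### D.2 The optimal linear bound

Assume $I>0$. Let $\lambda>0$ be the largest eigenvalue of $\operatorname{Cov}(u_Z)$, with unit eigenvector $e$. Let $\lambda'$ be the sum of the other eigenvalues. Write
$$
u_Z=\sqrt\lambda\,\xi\,e+u^\perp,\qquad u^\perp\perp e.
$$
Then $\mathbb E\xi=0$, $\mathbb E\xi^2=1$, $\mathbb E[\xi u^\perp]=0$ and $\mathbb E|u^\perp|^2=\lambda'$.

**Lemma D.3** (Spectral bounds on MI).
$$
I^2\le(\ln2)^2\,\min\big\{\tfrac32(\lambda+\lambda'),\ \lambda+3\lambda'\big\}.
$$

*Proof.* The first bound follows the $\chi^2$ step of Ji et al. (2026a). For $x>0$,
$$
\frac{e^x-1}{x^2}\ge\frac1x+\frac12+\frac x6+\frac{2x-1}{24}\ge\frac{35}{24}.
$$
Thus $\ln^2(1+\chi)\le\frac{24}{35}\chi\le\frac32(\ln2)^2\chi$. Combine this with (5) and the Cauchy–Schwarz bound
$$
\Big(\sum_sq(s)\sqrt{\chi_s}\Big)^2\le\sum_s\frac{q(s)^2\chi_s}{b(s)}=\lambda+\lambda'.
$$

For the second bound, put $\ell(x)=\log_2(1+x^2)$. This function is convex on $[0,1]$ and concave on $[1,\infty)$. We need two scalar facts.

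**Fact 1.** For $x\ge0$ and $\omega\ge1$,
$$
\ell(x)+2\log_2\omega\le\sqrt{x^2\omega^2+3(\omega^2-1)}+\omega\big(\ell(x)-x\big).
$$
Equality holds at $\omega=1$. For $\omega>1$, the $\omega$-derivative of the right side minus the left side is
$$
V-\frac2{\omega\ln2}+\ell(x)-x,\qquad V=\frac{x^2+3}{\sqrt{x^2+3-3/\omega^2}}.
$$
We have $V\ge\sqrt{x^2+3}$, and AM–GM gives $V\ge2\sqrt3/\omega$. If $x\ge3$, the derivative is positive because $V\ge x$ and $\ell(x)>3>2/\ln2$. If $x\le3$, then
$$
V-\frac2{\omega\ln2}\ge V\Big(1-\frac1{\sqrt3\ln2}\Big)\ge\sqrt3-\frac1{\ln2}>\frac14.
$$
Also $\ell(x)\ge x^2\ge x-\frac14$ on $[0,1]$, and $\ell(x)\ge x$ on $[1,3]$ by concavity. So the derivative is positive in this case too.

**Fact 2.** Put $f(x)=\ell(x)/x-1$. If $x,x'>0$ and $xx'\le1$, then $f(x)+f(x')\le0$.

By convexity, $f$ increases on $(0,1]$, and $f(1)=0$. This settles the case $x,x'\le1$. If $x>1$, put $p=1/(1+x^2)$. Theorem A.3 gives
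$$
f(x)+f(x')\le f(x)+f(1/x)=\frac{H_2(p)}{\sqrt{p(1-p)}}-2\le0.
$$

Now decompose $L_s=1+a_s\xi+\zeta_s$, where $\zeta_s$ is orthogonal in $L^2$ to $1$ and $\xi$. Put $\omega_s^2=1+\mathbb E\zeta_s^2$ and $x_s=|a_s|/\omega_s$. Then $1+\chi_s=\omega_s^2(1+x_s^2)$. By (5) and Fact 1,
$$
\frac I{\ln2}\le\sum_sq(s)\sqrt{a_s^2+3\,\mathbb E\zeta_s^2}+\sum_{s:\,a_s\ne0}q(s)|a_s|\,f(x_s).
$$
Since $u_Z(s)=q(s)(L_s-1)/\sqrt{b(s)}$, we have
$$
\sum_s\frac{q(s)^2a_s^2}{b(s)}=\lambda,\qquad\sum_s\frac{q(s)^2\,\mathbb E\zeta_s^2}{b(s)}=\lambda'.
$$
Cauchy–Schwarz therefore bounds the first sum by $\sqrt{\lambda+3\lambda'}$.

For the second sum, $\sum_sq(s)L_s=1$ implies $\sum_sq(s)a_s=0$. So the weights $q(s)|a_s|$ have equal totals on $\{a_s>0\}$ and $\{a_s<0\}$. If $a_s>0>a_{s'}$, then
$$
0\le\mathbb E[L_sL_{s'}]=a_sa_{s'}+\mathbb E\big[(1+\zeta_s)(1+\zeta_{s'})\big]\le a_sa_{s'}+\omega_s\omega_{s'}.
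$$
This gives $x_sx_{s'}\le1$, so $f(x_s)+f(x_{s'})\le0$ by Fact 2. Averaging over such pairs shows that the second sum is at most zero. ∎

**Proposition D.4.** *$J\ge\kappa I$.*

*Proof.* Put $\sigma^2=\lambda'/\lambda$. By Lemma D.3, it suffices to show that $\frac\pi2J^2$ is at least one of $\lambda(1+3\sigma^2)$ and $\frac32\lambda(1+\sigma^2)$. In each case we apply (6) and Proposition B.2.

*Case $\sigma\le1/3$.* The vector $U=\xi e+3u^\perp/\sqrt\lambda$ is admissible, since its two orthogonal parts are uncorrelated and each has total variance at most $1$. It satisfies
$$
\mathbb E|U|^2=1+9\sigma^2,\qquad\mathbb E\langle u_Z,U\rangle=\sqrt\lambda\,(1+3\sigma^2).
$$
Since $\Lambda(2+9\sigma^2)^2\le\frac\pi2(1+3\sigma^2)$, we get $\frac\pi2J^2\ge\lambda(1+3\sigma^2)$.

*Case $1/3\le\sigma\le1$.* The vector $U=\xi e+u^\perp/\sqrt{\lambda'}$ is admissible for the same reason, and $\mathbb E|U|^2=2$. Hence
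$$
\tfrac\pi2J^2\ge\tfrac{27}{32}\lambda(1+\sigma)^2.
$$
On $[\frac13,\frac12]$, this is at least $\lambda(1+3\sigma^2)$, because the difference is concave in $\sigma$ and positive at both endpoints. On $[\frac12,1]$, use $(1+\sigma)^2\ge\frac95(1+\sigma^2)$ and $\frac{27}{32}\cdot\frac95>\frac32$.

*Case $\sigma\ge1$.* The vector $U=\sqrt{2/(\lambda+\lambda')}\,u_Z$ is admissible, and $\mathbb E|U|^2=2$. It gives $\frac\pi2J^2\ge\frac{27}{16}(\lambda+\lambda')$. ∎

### D.3 Proof of Theorem 4.1

Propositions D.2 and D.4 give $J\ge\kappa I$ and $J\ge F(I)$ for every family of distributions.

For DSOMs, write $p_z=(1-\gamma)\delta_{s_0}+\gamma\tilde p_z$, where each $\tilde p_z$ is a distribution. Let $\tilde I$ and $\tilde J$ be the MI and adaptation of $(\tilde p_z)$. Then $J=\gamma\tilde J$, and convexity of MI in the channel gives $I\le\gamma\tilde I$. The function $F$ is nondecreasing: each branch increases, and at $\ln3$ it jumps from about $1.26$ to about $1.47$. Therefore
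$$
J\ge\gamma F(\tilde I)\ge\gamma F(I/\gamma).\qquad∎
$$

## E Matching MDPs

*Proof of Theorem 4.2.* Theorem 4.1 gives $J^\star_\gamma(x)\ge\gamma F(x)$.

For the upper bounds, fix integers $K\ge2$ and $M\ge1$, and let $\varepsilon\in[0,1]$. Take a start state, an absorbing sink, and $K$ rooms of $M$ absorbing states each. With probability $\varepsilon$, action $i$ moves from the start to a uniformly random state of room $i$. Otherwise it moves to the sink. Use the uniform baseline and one equally likely skill per action.

Only the first action matters, and the channel from that action to $S_+$ is equivalent to a $K$-ary erasure channel. These skills therefore attain the potential empowerment $I=\gamma\varepsilon\ln K$. The average rewards of the rooms are independent Gaussians of variance $(KM+2)/M$, so
$$
J=\gamma\varepsilon\sqrt{K+2/M}\;m(K).
$$
Letting $M\to\infty$ gives
$$
J^\star_\gamma(x)\le\gamma\,x\,\frac{\sqrt K\,m(K)}{\ln K}\qquad\text{for }0\le x\le\ln K. \tag{7}
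$$
Taking $K=2$ proves equality on $[0,\ln2]$, and taking $x=\ln K$ proves it at the remaining stated points.

For $\ln2<x<\ln3$, use (7) with three rooms. The ratio $J^\star_\gamma(x)/(\gamma F(x))$ is then at most $\sqrt3\,m(3)/(\kappa\ln3)<1.16$.

For $\ln K<x<\ln(K+1)$ with $K\ge3$, use $K+1$ rooms. Since $\Lambda$ increases and $x/(e^x-1)$ decreases, (2) bounds the ratio by
$$
\frac K{\ln(K+1)}\cdot\frac x{e^x-1}\le\frac{K\ln K}{(K-1)\ln(K+1)}.
$$
For $K=3,4,5$, this is below $1.19$, $1.15$ and $1.13$, respectively. For $K\ge6$, it is at most $1+1/(K-1)\le1.2$. The last bound is also $1+O(e^{-x})$. ∎
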